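\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Su}{\mathsf{S}}
\newcommand{\Pd}{\mathsf{P}}

\begin{document}
\title{On the Limits of Altruism for Well-Supported Equilibria in Bimatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Limits of Altruism for Well-Supported Equilibria}
\institute{}
\maketitle

\begin{abstract}
An altruistic player of level $\lambda$ adds $\lambda$ times her opponent's payoff to her own. Fasoulakis, Bakopoulos, Akasiadis and Chalkiadakis showed that, for two such players, a social optimum of a bimatrix game is a $(1-\lambda)$-approximate Nash equilibrium. This equilibrium is pure, and hence well-supported. We prove that the guarantee is asymptotically optimal for well-supported equilibria: when $\lambda$ is part of the input, reaching error $(1-\eta)(1-\lambda)$ is PPAD-complete for every fixed $\eta\in(0,1)$. In the hard instances $1-\lambda$ is inverse polynomial in the size of the game. The reduction goes directly from End-of-Line and uses no Brouwer function. Spite behaves differently. For $\lambda<0$ the known guarantee is $1+\lambda$, and we show that a well-supported equilibrium with any fixed fraction of this error can be computed in quasi-polynomial time, however close $\lambda$ is to $-1$.
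\end{abstract}

\section{Introduction}

Two players with identical interests can find an equilibrium by picking the best cell of the payoff matrix. Two players with unrelated interests face a PPAD-complete problem~\cite{CDT09,DGP09}. Altruism interpolates between these situations, and it is natural to ask how much it helps computationally.

Fasoulakis, Bakopoulos, Akasiadis and Chalkiadakis~\cite{FBAC25} study this question for the game $(R+\lambda C,\,C+\lambda R)$, where $R$ and $C$ have entries in $[0,1]$. Positive $\lambda$ models altruism and negative $\lambda$ models spite. They show that exact equilibria stay hard for $|\lambda|<1$, and they give two polynomial-time guarantees. Under altruism a social optimum has error at most $1-\lambda$ (their Theorem~2). Under spite an equilibrium of a zero-sum game has error at most $1+\lambda$ (their Theorem~3). Both guarantees are stated for expected regret, but both profiles are in fact \emph{well-supported}: every pure strategy in use is within the stated error of a best response.

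One would expect these simple algorithms to be far from optimal. At $\lambda=0$ they guarantee nothing, whereas a well-supported equilibrium with error arbitrarily close to $1/2$ can be found in polynomial time~\cite{DFM23ws}, and one with any constant error in quasi-polynomial time~\cite{KS10}. We show that under strong altruism no improvement of either kind is to be expected. Our contributions are the following.

First, we construct $q\times q$ games, with $1-\lambda=\Theta(\eta^2/q^3)$, in which every well-supported equilibrium with error $(1-\eta)(1-\lambda)$ uses \emph{all} strategies of both players (Theorem~\ref{thm:support}). One strategy each suffices for error $1-\lambda$.

Our main result is a computational threshold at the same point (Theorem~\ref{thm:main} and Corollary~\ref{cor:ppad}). For an absolute constant $\gamma>0$, it is PPAD-complete, given a game and $\lambda$, to compute a well-supported equilibrium with error
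\[
(1-\lambda)-(1-\lambda)^{1+\gamma}.
\]
No condition on welfare is imposed. In the hard instances $1-\lambda$ is inverse polynomial. For fixed $\lambda$ we obtain a weaker statement: if End-of-Line needs exponential time, then the exponent in the running time needed for error $(1-\eta)(1-\lambda)$ grows without bound as $\lambda\to1$ (Corollary~\ref{cor:fixed}).

Finally, we show that both altruism and well-supportedness matter. Under spite, any fixed fraction of the error $1+\lambda$ can be reached by a well-supported equilibrium in time $n^{O(\log n)}$, with an exponent that does not depend on $\lambda$ (Theorem~\ref{thm:spite}). Under altruism, if only expected regret is measured, a standard argument halves the error (Proposition~\ref{prop:upper}).

\section{Preliminaries}

\paragraph{Games and equilibria.}
In a bimatrix game $(A,B)$, Row and Column choose probability vectors $x$ and $y$ and receive $x^TAy$ and $x^TBy$. We write $e_i$ for a unit vector, $\one$ for the all-ones vector, and $[q]=\{1,\dots,q\}$. The \emph{pure regret} of row $i$ is $\max_k(Ay)_k-(Ay)_i$, and similarly for columns.

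\begin{definition}[Approximate equilibria]
A profile $(x,y)$ is an $\varepsilon$-Nash equilibrium ($\varepsilon$-NE) if the expected pure regret of each player is at most $\varepsilon$. It is an $\varepsilon$-well-supported Nash equilibrium ($\varepsilon$-WSNE) if every pure strategy played with positive probability has pure regret at most $\varepsilon$.
\end{definition}

Let $\TV(x,x')=\frac12\|x-x'\|_1$. Passing from $x$ to $x'$ moves mass $\TV(x,x')$ away from strategies in the support of $x$. Hence an $\varepsilon$-WSNE satisfies
\begin{equation}\label{eq:tv}
(x'-x)^TAy\le\varepsilon\cdot\TV(x,x')\qquad\text{for every mixed strategy }x'.
\end{equation}
If strategies are duplicated, an $\varepsilon$-WSNE of the larger game gives one of the original game by merging the copies. We use this to pad games and to make them square. In all constructions, $\eta\in(0,\frac12]$ is rational. Hardness for $\eta=\frac12$ implies hardness for larger $\eta$.

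\paragraph{Altruism and spite.}
As in~\cite{FBAC25}, a game $G=(R,C)$ with entries in $[0,1]$ and levels $\lambda_R,\lambda_C\in[-1,1]$ define the modified game
\[
G'=(R',C')=(R+\lambda_RC,\;C+\lambda_CR).
\]
We allow different levels, and always write $\lambda=(\lambda_R+\lambda_C)/2$. Inputs to algorithms are rational.

\paragraph{End-of-Line.}
An instance consists of circuits $\Su,\Pd:\{0,1\}^p\to\{0,1\}^p$, with gates of fan-in at most two, such that $\Pd(0)=0\ne\Su(0)$. A solution is a string $a$ with $\Pd(\Su(a))\neq a$, or a string $b\ne0$ with $\Su(\Pd(b))\ne b$. The \emph{size} $s$ is $p$ plus the number of gates. This is the defining complete problem of PPAD~\cite{P94}.

\section{Game theoretic aspects of strong altruism}

We begin with the upper bounds. For equal levels, part (i) below is Theorem~2 of~\cite{FBAC25}. Part (ii) adapts the algorithm of Daskalakis, Mehta and Papadimitriou~\cite{DMP09}.

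\begin{proposition}\label{prop:upper}
(i) A cell maximizing $R'+C'$ is a $(1-\lambda)$-WSNE of $G'$.
(ii) A $\frac12(1-\lambda)$-NE of $G'$ can be computed in polynomial time.
\end{proposition}
\begin{proof}
Let $\delta=1-\lambda$. The entries of $R'-C'=(1-\lambda_C)R-(1-\lambda_R)C$ lie in an interval of length $2\delta$. After adding a constant to $C'$, we may assume that $|R'_{ij}-C'_{ij}|\le\delta$ for all $i,j$.

(i) The payoffs are $\frac12(R'+C')\pm\frac12(R'-C')$. A deviation does not increase the first term and changes the second by at most $\delta$.

(ii) By (i) we may assume $\delta>0$. Let $\mu$ be the largest entry in the two matrices, say $\mu=C'_{ij}$. Let row $k$ be a best response to $j$, and put $g=R'_{kj}-R'_{ij}\in[0,\delta]$. Then $C'_{kj}\ge R'_{ij}+g-\delta\ge\mu-(2\delta-g)$. Let Column play $j$, and let Row play $k$ with probability $g/(2\delta)$ and $i$ otherwise. Each expected regret is at most $g(2\delta-g)/(2\delta)\le\delta/2$. \qed
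\end{proof}

For lower bounds it is convenient to measure payoffs in units of $1-\lambda$.

\begin{definition}[Aligned games]
A game $(A,B)$ with real entries is \emph{aligned} if $|A_{ij}-B_{ij}|\le1$ for all $i,j$. Its \emph{height} is the largest absolute value of an entry.
\end{definition}

The next lemma uses the substitution from Theorem~1 of~\cite{FBAC25}. It shows that under strong altruism a large common payoff can be accommodated at almost no loss.

\begin{lemma}\label{lem:scale}
Let $(A,B)$ be aligned with height at most $H$, where $H\ge1$, and suppose that $0<1-\lambda\le\eta/(10H)$. In polynomial time one can construct $G$, with all entries of $G$ and $G'$ in $[0,1]$, such that every $(1-\eta)(1-\lambda)$-WSNE of $G'$ is a $(1-\eta/2)$-WSNE of $(A,B)$.
\end{lemma}
\begin{proof}
Subtract $H$ from both matrices, so that their entries lie in $[-2H,0]$. Put $\delta=1-\lambda$ and $\kappa=(1-\eta/2)\delta$, and define, entrywise,
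\[
R=\frac12+\kappa\,\frac{A-\lambda_RB}{1-\lambda_R\lambda_C},\qquad
C=\frac12+\kappa\,\frac{B-\lambda_CA}{1-\lambda_R\lambda_C}.
\]
We have $1-\lambda_R\lambda_C\ge1-\lambda^2=\delta(2-\delta)$ and $0\le 1-\lambda_R\le2\delta$. Therefore
\[
\Big|R_{ij}-\frac12\Big|\le\frac{(1-\eta/2)(1+4\delta H)}{2-\delta}\le\frac12,
\]
because $4\delta H+\delta/2\le\eta/2$. The same holds for $C$. Moreover $R'=\frac{1+\lambda_R}2+\kappa A$ and $C'=\frac{1+\lambda_C}2+\kappa B$. These entries are at most $1$, and they are nonnegative since $R$, $C$ and both levels are. Finally, $(1-\eta)\delta/\kappa\le1-\eta/2$. \qed
\end{proof}

Reductions to bimatrix games usually force the players to spread their probability by means of a zero-sum game with very high stakes~\cite{CDT09,DGP09}. An aligned game cannot contain one. Our replacement is a chain of overlapping rock--paper--scissors games on the triples $\{1,2,3\},\{3,4,5\},\dots$, in which both players prefer low numbers and both are fined for choosing the same number.

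Let $q\ge3$ be odd. For $i,j\in[q]$, let $h_{ij}=i+j$ if $|i-j|\ne1$, and let $h_{ij}$ be twice the even member of $\{i,j\}$ if $|i-j|=1$. Let $Z_{ij}$ be $0$, $\frac12$ or $-\frac12$ according as $i-j\equiv0$, $1$ or $-1\pmod 3$. Put $W=Z-2h$; its entries lie in $[-4q,-4]$. The \emph{ladder game} with fine $K$ is
\[
(W-K\cdot\mathrm{Id},\;W^T-K\cdot\mathrm{Id}).
\]
It is symmetric, and it is aligned because $W-W^T=2Z$.

\begin{lemma}\label{lem:ladder}
If $K\ge17q^3/\eta$, then both players have full support in every $(1-\eta)$-WSNE of the ladder game.
\end{lemma}
\begin{proof}
Let $X,Y$ be the supports of $x,y$, and let $\theta=4q/K<1/q$. Comparing a row $i\in X$ with a row that minimizes $y_j$ gives $y_i\le\min_jy_j+\theta$. The same holds with the players exchanged. So if one support is full, the other is too. Suppose that neither is. Then $x_i,y_i\le\theta$ for all $i\in X\cap Y$. We need two facts, which also hold with the players exchanged.

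\smallskip\noindent
(a) \emph{If $l\notin Y$, $l'\in X$ and $l<l'$, then $l$ is odd and $l'=l+2$.}

Fix $j$. As $i$ runs through $[q]\setminus\{j\}$, the integer $h_{ij}$ increases strictly, apart from the following ties. For odd $j$, rows $j-2,j-1$ tie and rows $j+1,j+2$ tie; in both pairs the smaller row has $Z=\frac12$ and the larger has $Z=-\frac12$. For even $j$, rows $j-1,j+1$ tie. Thus, unless $l$ is odd and $l'=l+2$, we have $W_{lj}-W_{l'j}\ge1$ for all $j\notin\{l,l'\}$. Row $l$ also beats row $l'$ by at least $1$ in column $l'$, because of the fine. As $y_l=0$, row $l'$ would have pure regret at least $1$.

\smallskip\noindent
(b) \emph{If $b\in[q]$ is even, $Y\subseteq[b]$, and $y_j\le\theta$ for all $j<b$, then $b-1\notin X$.}

Row $b+1$ exists and pays no fine, and $W_{b+1,b}-W_{b-1,b}=1$. So it beats row $b-1$ by at least $y_b-(4q-4)(1-y_b)\ge1-4q^2\theta>1-\eta$.

\smallskip
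Let $l$ be the least index outside $X\cap Y$. By symmetry assume $l\notin Y$. Both players put at most $\theta$ on each index below $l$. If $l$ is even, then $X\subseteq[l]$ by (a), and so $l-1\notin Y$ by (b). This contradicts the choice of $l$.

Now let $l$ be odd. Since $q\theta<1$, the set $Y$ contains an index above $l$. By (a) we have $l+1\notin X$, and applying (a) to the even index $l+1$ gives $Y\subseteq[l+1]$. Hence $l+1\in Y$, and (b) gives $l\notin X$. These last two statements contradict (a). \qed
\end{proof}

\begin{theorem}\label{thm:support}
Let $q\ge3$ be odd and $0<1-\lambda\le\eta^2/(350q^3)$. There is a $q\times q$ game $G$ such that both players have full support in every $(1-\eta)(1-\lambda)$-WSNE of $G'$.
\end{theorem}
\begin{proof}
The ladder game with $K=34q^3/\eta$ has height at most $35q^3/\eta$. Apply Lemma~\ref{lem:scale}, and then Lemma~\ref{lem:ladder} with $\eta/2$. \qed
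\end{proof}

\section{Computational complexity of improving on the social optimum}

We now state the main result. The parameter $k$ trades the size of the game against the level of altruism.

\begin{theorem}\label{thm:main}
There is an absolute constant $c\in\mathbb N$ with the following property. Take an End-of-Line instance of size $s$, an integer $3\le k\le s$, a number $\eta\in(0,\frac12]$, and levels with $0<1-\lambda\le(\eta/k)^c$. One can construct an $n\times n$ game $G$ with $n=O(s^42^{6s/k})$, and with all entries of $G$ and $G'$ in $[0,1]$, such that every $(1-\eta)(1-\lambda)$-WSNE of $G'$ yields a solution of the instance. Construction and decoding take time polynomial in $s2^{s/k}$ and in the bit lengths of the parameters and of the given equilibrium.
\end{theorem}

The proof has three steps. We first encode the lines so that an edge can be checked by comparing pairs of symbols. We then define an exponentially large aligned game in which the players overtake each other along a line. Every overtaking move gains almost $1$, so they can rest only at an end. Finally, we use the ladder game to simulate this game with few strategies.

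\subsection{Lines with pairwise tests}

The first step is a reversible simulation in the style of Bennett~\cite{B73}. Rubinstein~\cite{R16} uses a similar local form of End-of-Line.

Fix an integer $m$ and an alphabet $\Sigma$. A family of \emph{tests} $E_{\ell ij}\subseteq\Sigma^2$, for $\ell\in\mathbb Z_4$ and $i,j\in[m]$, defines a directed graph $\Gamma$ on $\mathbb Z_4\times\Sigma^m$. Its edges are the pairs $(\ell,a)\to(\ell+1,b)$ such that $(a_i,b_j)\in E_{\ell ij}$ for all $i,j$. We call $\ell$ the \emph{layer} of $(\ell,a)$.

\begin{lemma}\label{lem:line}
Given an instance of size $s$ and $3\le k\le s$, one can compute, in time polynomial in $s2^{s/k}$, tests with $m\le k^3$ and $|\Sigma|=O(s2^{6s/k})$, and a vertex $v_0$ in layer $1$, such that:
\begin{enumerate}
\item[(i)] all in-degrees and out-degrees in $\Gamma$ are at most one, and every cycle has length at least $8$;
\item[(ii)] $v_0$ has a successor and no predecessor;
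\item[(iii)] any other vertex with exactly one neighbour yields a solution in polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
Adding dummy gates, assume that the total number $g$ of gates is even and positive. Consider a memory with two $p$-bit registers and one bit per gate.

The \emph{forward run} on $a$ starts with $a$ in the first register and zeros elsewhere. It fills in the gates of $\Su$, one per step in topological order, copies the output to the second register in one step, and then fills in the gates of $\Pd$ evaluated on that register. Call its memory contents $\phi_0(a),\dots,\phi_r(a)$, where $r=g+1$. The \emph{backward run} $\psi_0(b),\dots,\psi_r(b)$ is defined in the same way with the two registers and the two circuits exchanged. Then $\phi_r(a)=\psi_r(b)$ if and only if $\Su(a)=b$ and $\Pd(b)=a$.

Let $T=2r+2$, which is a multiple of $4$ and at least $8$. A \emph{state} is a pair of a time in $\mathbb Z_T$ and a memory content that occurs in one of the disjoint paths
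\[
(r+1,\psi_r(a))\to\dots\to(T-1,\psi_0(a))\to(0,\phi_0(a))\to\dots\to(r,\phi_r(a)).
\]
Add the edge $(r,\phi_r(a))\to(r+1,\psi_r(b))$ whenever $\phi_r(a)=\psi_r(b)$. Put time $t$ in layer $(t-r)\bmod4$. The graph of states satisfies (i)--(iii) with $v_0=(r+1,\psi_r(0))$.

This graph is local in two senses. First, $(t,z)$ is a state exactly when $z$ satisfies a list of conditions, depending on $t$, each of which involves at most three bits. Second, there are maps $f_t,f'_t$, each output bit of which depends on at most two input bits, such that states $(t,z)$ and $(t+1,z')$ are joined exactly when $z'=f_t(z)$ and $z=f'_t(z')$. Indeed, a step fills in or erases a gate or a register, swaps the registers, or does nothing.

Split the memory into $k$ chunks of $2s/k+O(1)$ bits, padding with bits required to be zero. Let $[m]$ index the sets of three chunks. A symbol consists of a time and the contents of three chunks, and a state is encoded by its layer and its $m$ symbols. A pair $(\sigma,\sigma')$ passes the test $E_{\ell ij}$ if:
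\begin{itemize}
\item the times in $\sigma$ and $\sigma'$ are $t$ and $t+1$, for some $t$ in layer $\ell$;
\item each symbol satisfies all conditions for its time whose bits it contains;
\item every bit of $\sigma'$ whose inputs under $f_t$ are contained in $\sigma$ has the value that $f_t$ prescribes, and likewise for the bits of $\sigma$ under $f'_t$.
\end{itemize}
The encoding of an edge passes all tests. Conversely, suppose that two tuples pass all tests. All times within a tuple then agree. The inputs of any one bit are contained in a single symbol of the other tuple, so all occurrences of that bit have the same, prescribed, value. Every condition is contained in some symbol. Thus the tuples encode two states joined by an edge. So $\Gamma$ is the graph of states together with isolated vertices. \qed
\end{proof}

\subsection{The overtaking game}

Add to $\Gamma$ a vertex $\star$ and the edge $\star\to v_0$. An \emph{end} is a vertex other than $\star$ with exactly one neighbour. By Lemma~\ref{lem:line}, every end yields a solution.

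For $u$ in an even layer and $v$ in an odd layer, the layers allow an edge in exactly one direction. Let $d(u,v)$ be the number of failed tests for that edge. For $v=(\ell,b)$, let $d(\star,v)$ be the number of pairs $(i,j)\in[m]^2$ for which $(\ell,b_j)$ differs from the layer and the $j$th symbol of $v_0$; we regard these pairs as failed tests too. In all cases $d=0$ for neighbours and $d\ge1$ otherwise.

Column's strategies are $\out$ and the vertices $v$ of the odd layers. Row's strategies are $\out$, $\star$, and two copies $u^+,u^-$ of each vertex $u$ of the even layers. Put $L=5/\eta\ge10$ and $M=21L^2$. Both players receive the common payoff
\[
\begin{array}{c|cc}
 &\out&v\\ \hline
\out&L-4&-2\\
\star&L-2&L-Md(\star,v)\\
u^+&\quad2L-6L^2-2\quad&\quad2L-Md(u,v)\quad\\
u^-&-2&-Md(u,v)
\end{array}
\]
In addition there is a transfer. Say that a player is \emph{ahead} if her layer exceeds her opponent's by one, modulo $4$. At $(u^+,v)$ the player who is ahead receives $\frac12$ from the other. At $(u^-,v)$ she pays $\frac12$ to the other. This defines the \emph{overtaking game} with parameter $\eta$. It is aligned.

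The option $\out$ stops the players from settling on two vertices that are not neighbours. It also creates profiles in which both opt out with small probability. At those profiles Row uses the copies $u^-$, and the players overtake each other backwards. The strategy $\star$ prevents them from resting at $(\out,\out)$ or at $v_0$.

\begin{lemma}\label{lem:chase}
In every $(1-\eta)$-WSNE of the overtaking game, some player puts positive probability on an end.
\end{lemma}
\begin{proof}
Let $U$ and $V$ be the sets of vertices used by Row and Column, where $U$ may contain $\star$. Suppose that neither contains an end. Write $o=y_{\out}$, and let $x^+$ be the total probability of the strategies $u^+$. Extend $d$ linearly to mixed strategies, with $\out$ contributing zero. After adding the constant $2o$, Row's payoffs are
\begin{equation}\label{eq:row}
\begin{aligned}
\out&:\ Lo-2, &\qquad u^+&:\ 2L-6L^2o-Md(u,y)\pm\tfrac12,\\
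\star&:\ L-Md(\star,y), &\qquad u^-&:\ -Md(u,y)\pm\tfrac12,
\end{aligned}
\end{equation}
where $\pm\frac12$ stands for a term of absolute value at most $\frac12$. Column's payoff for $\out$ minus her payoff for $v$ is
\begin{equation}\label{eq:col}
Lx_{\out}-6L^2x^+-2+Md(x,v)\pm\tfrac12 .
\end{equation}

\noindent\emph{Step 1: $o\le4/L$.}
Suppose not. By~\eqref{eq:row}, $\out$ earns more than $2$ and each $u^\pm$ earns at most $\frac12$, so Row uses only $\out$ and $\star$. If $x_\star\le\frac12$, then Column's $\out$ beats every vertex by at least $L/2-2>1$. If $x_\star>\frac12$, then $v_0$ beats every other vertex by more than $M/2$. In both cases $V\subseteq\{v_0\}$. Hence $\star$ beats Row's $\out$ by at least $2$, and $x_\star=1$. But then $v_0$ beats Column's $\out$ by $2$, so $o=0$, a contradiction.

\smallskip\noindent\emph{Step 2: $U\cup V$ induces a directed path with two, three or four vertices.}
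For $u\in U$, comparison with $\out$ in~\eqref{eq:row} gives
\[
d(u,y)\le(2L+4)/M<(1-o)/3.
\]
Let $z=1-x_{\out}\ge x^+$. The set $V$ is nonempty by Step~1. For $v\in V$, \eqref{eq:col} gives
\[
Md(x,v)\le(6L^2+L)z-L+\tfrac72<7L^2z.
\]
So $z>0$ and $d(x,v)<z/3$. Thus, for every vertex in use, its non-neighbours carry less than a third of the probability that the opponent puts on vertices. A vertex has at most two neighbours, so the opponent's most likely vertex (counting $u^+$ and $u^-$ together) carries more than a third, and must be a neighbour. Hence some $u^*\in U$ is adjacent to all of $V$, and some $v^*\in V$ is adjacent to all of $U$. The claim follows from Lemma~\ref{lem:line}(i).

In particular $d(x,v^*)=0$. Also $d(\bar u,y)=0$ for some vertex $\bar u\ne\star$. Take $\bar u=u^*$ if $u^*\ne\star$. Otherwise $V=\{v_0\}$, and we take the successor of $v_0$.

\smallskip\noindent\emph{Step 3: the case $o=0$.}
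Here $\bar u^+$ earns at least $2L-\frac12$, while $\out$, $\star$ and all $u^-$ earn at most $L$. So $x^+=1$. Let $w,w'$ be the first two vertices of the path. Since $w'$ is not an end, it has a successor $w''$. Let the player who uses $w$ switch to $w''$, taking the $+$ copy if she is Row. Against $w'$ she gains exactly $1$, because the transfer is reversed. The only other vertex that her opponent may use is the successor of $w''$. It is not adjacent to $w$, so against it she gains at least $M-1$. Her pure regret at $w$ is therefore at least $1$, a contradiction.

\smallskip\noindent\emph{Step 4: the case $o>0$.}
Column uses both $\out$ and $v^*$, so~\eqref{eq:col} gives
\begin{equation}\label{eq:indiff}
|Lx_{\out}-6L^2x^+-2|\le\tfrac32 .
\end{equation}
Hence $x_{\out}>0$. Comparing Row's $\out$ with $\bar u^-$ gives $Lo-2\ge-\frac32$, that is, $o\ge1/(2L)$. Each $u^+$ then earns at least $L-1$ less than the corresponding $u^-$. So $x^+=0$, and~\eqref{eq:indiff} gives $x_{\out}<4/L$. Furthermore $V\ne\{v_0\}$, since otherwise $\star$ would beat $\out$ by at least $2$.

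Let $w$ be the last vertex of the path and $w'$ the one before it. Since $V\ne\{v_0\}$, the vertex $w'$ is neither $\star$ nor $v_0$. It is not an end, so it has a predecessor $w''\ne\star$. Let the player who uses $w$ switch to $w''$, taking the $-$ copy if she is Row. She gains $1$ against $w'$, at least $M-1$ against the predecessor of $w''$ if it is used, and $0$ against $\out$. Her pure regret at $w$ is at least $1-4/L>1-\eta$, a contradiction. \qed
\end{proof}

\subsection{Simulation by a small game}

A \emph{base game} is an aligned game $(A^0,B^0)$ in which each player has at most six \emph{classes}, and has a strategy $(\omega,i,\sigma)$ for each of her classes $\omega$, each position $i\in[m]$ and each $\sigma\in\Sigma$. In its \emph{expansion}, a pure strategy is a pair $(\omega,a)$ with $a\in\Sigma^m$. It is played as the uniform mixture of the $m$ strategies $(\omega,i,a_i)$.

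Call a mixed strategy of the base game \emph{balanced} if, within each class, all positions have the same total probability. Mixtures of strategies of the expansion are balanced. Conversely, a balanced strategy can be written as such a mixture in polynomial time. Choose a class of positive mass and a symbol of positive mass at each position, subtract the largest possible multiple of the resulting strategy, and repeat. Each round makes a further entry zero. A best response in the expansion is also easy to find, by optimizing each position separately within each class.

\begin{lemma}\label{lem:small}
Let a base game have height at most $H$, where $H\ge4(6m+1)$. In polynomial time one can construct an aligned game $(A,B)$, with $6m+1$ further strategies per player and height polynomial in $H/\eta$, such that any $(1-\eta)$-WSNE of $(A,B)$ yields, in polynomial time, an explicitly listed $(1-\eta/2)$-WSNE of the expansion.
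\end{lemma}
\begin{proof}
Put
\[
q=6m+1,\qquad\tau=\frac{\eta^2}{1600qH^2},\qquad\beta=\frac{4H}\tau,\qquad K=\frac{64q^2\beta^2}\tau,\qquad\rho=\frac{4q\beta}K .
\]
Then $K\ge17q^3/\eta$, $2\rho\le\tau$ and $4K\rho^2=\tau$.

Each player has the $q$ ladder strategies and her base strategies. Identify her pairs $(\omega,i)$ with distinct elements of $[q]$. Give each strategy $r$ a probability vector $\pi_r\in\mathbb R^q$. For a ladder strategy $r\in[q]$ let $\pi_r=e_r$. For a base strategy $r=(\omega,i,\sigma)$ let
\[
\pi_r=\frac1q\one+\frac1{2q}\Big(e_{(\omega,i)}-\frac1m\sum_{j\in[m]}e_{(\omega,j)}\Big).
\]
All entries of this vector are at least $1/(2q)$, and its average under a balanced strategy is $\one/q$. Let $\chi_r$ be $1$ for base strategies and $0$ for ladder strategies. Form the block-diagonal matrices $\tilde A=\mathrm{diag}(W,A^0)$ and $\tilde B=\mathrm{diag}(W^T,B^0)$, whose entries lie in $[-H,H]$. Obtain $A$ and $B$ by adding to both, in cell $(r,r')$, the common payoff
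\[
\beta\chi_r+\beta\chi_{r'}-K\langle\pi_r,\pi_{r'}\rangle .
\]
The game $(A,B)$ is aligned and has the stated height. Let $(x,y)$ be a $(1-\eta)$-WSNE, and put $\xi=\sum_rx_r\pi_r$ and $\zeta=\sum_ry_r\pi_r$.

\smallskip\noindent\emph{Step 1: $\xi$ and $\zeta$ are nearly uniform.}
Let $\zeta'=\zeta-(\min_j\zeta_j)\one\ge0$, and define $\xi'$ likewise. Comparing a row $r$ in the support with the ladder row that minimizes $\zeta_j$ gives
\begin{equation}\label{eq:spread}
K\langle\pi_r,\zeta'\rangle\le2H+\beta+1\le2\beta .
\end{equation}
The analogous inequality holds for Column. If no base strategy is used, then $(x,y)$ is a $(1-\eta)$-WSNE of the ladder game, and Lemma~\ref{lem:ladder} applies. So some player, say Row, uses either a base strategy or all ladder strategies. In both cases~\eqref{eq:spread} gives $\|\zeta'\|_1\le\rho$. Hence all entries of $\zeta$ are at least $(1-\rho)/q\ge1/(2q)$. Averaging Column's inequality over $y$ gives $K\langle\zeta,\xi'\rangle\le2\beta$, and so $\|\xi'\|_1\le\rho$ too. Thus $\xi$ and $\zeta$ are within $\ell_1$-distance $2\rho$ of $\one/q$.

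\smallskip\noindent\emph{Step 2: $x$ and $y$ are nearly balanced.}
Let $\mu$ be Row's probability on ladder strategies. If she switches to a balanced strategy $x'$, the term involving $K$ changes her payoff by
\[
K\langle\xi-\one/q,\zeta\rangle=K\langle\xi-\one/q,\zeta-\one/q\rangle,
\]
which is at most $4K\rho^2=\tau$ in absolute value. By~\eqref{eq:tv},
\begin{equation}\label{eq:dev}
\beta\mu+(x'-x)^T\tilde Ay\le(1-\eta)\TV(x,x')+\tau\qquad\text{for all balanced }x'.
\end{equation}
In particular $\beta\mu\le2H+2$, so $\mu\le\tau$.

Let $x_{\omega i}$ be the probability of class $\omega$ and position $i$, and let $\bar x_\omega$ be its average over $i$. With $x^{\mathrm{lad}}$ denoting the ladder part of $x$,
\[
\xi-\frac1q\one=x^{\mathrm{lad}}-\frac\mu q\one+\frac1{2q}\sum_{\omega,i}(x_{\omega i}-\bar x_\omega)e_{(\omega,i)} .
\]
Hence $\sum_{\omega,i}|x_{\omega i}-\bar x_\omega|\le2q(2\rho+2\mu)\le6q\tau$. Move mass at most $3q\tau$ to equalize the positions within each class, and move the ladder mass to any balanced strategy. This gives a balanced $\hat x$ with $\TV(x,\hat x)\le4q\tau$. Define $\hat y$ in the same way.

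Replacing $(x,y)$ by $(\hat x,\hat y)$ changes $(x'-x)^T\tilde Ay$ by at most $24qH\tau$. So~\eqref{eq:dev} implies, for all balanced $x'$,
\begin{equation}\label{eq:bal}
(x'-\hat x)^TA^0\hat y\le(1-\eta)\TV(\hat x,x')+25qH\tau=(1-\eta)\TV(\hat x,x')+\frac{\eta^2}{64H}.
\end{equation}
The same holds for Column.

\smallskip\noindent\emph{Step 3: decoding.}
Write $\hat x$ and $\hat y$ as mixed strategies of the expansion. Call a strategy of the expansion \emph{bad} if its pure regret at this profile exceeds $1-3\eta/4$. Let $\nu$ be Row's probability on bad strategies. Moving it to a best response gives a balanced $x'$ with $\TV(\hat x,x')\le\nu$ and gains at least $(1-3\eta/4)\nu$. By~\eqref{eq:bal}, $\nu\le\eta/(16H)$. The same bound holds for Column.

Delete the bad strategies of both players and renormalize. Each mixed strategy moves by at most $\eta/(8H)$ in $\ell_1$-distance, so each pure regret changes by at most $\eta/4$. The result is a $(1-\eta/2)$-WSNE of the expansion. \qed
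\end{proof}

\subsection{The threshold}

\begin{proof}[of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:line} and consider the overtaking game with parameter $\eta/4$. Up to duplicated strategies, it is the expansion of a base game. Row's classes are $\out$, $\star$, and the four pairs of an even layer and a sign. Column's classes are $\out$ and the two odd layers. The tuples attached to $\out$ and $\star$ are ignored. Every term of the payoffs other than $d$ depends only on the classes. In the base game we replace $d$ by $m^2$ times the indicator that the two chosen symbols fail the test for the two chosen positions. Averaging over positions recovers $d$.

This base game is aligned and has height $O(m^2/\eta^2)$. Apply Lemma~\ref{lem:small} with $\eta/2$. The resulting aligned game $(A,B)$ has $O(m|\Sigma|)=O(s^42^{6s/k})$ strategies and height $(k/\eta)^{O(1)}$. Pad it to be square. Since $k/\eta\ge6$, the hypothesis of Lemma~\ref{lem:scale} holds once $c$ is a large enough absolute constant. Let $G$ be the game given by that lemma.

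A $(1-\eta)(1-\lambda)$-WSNE of $G'$ is a $(1-\eta/2)$-WSNE of $(A,B)$. It yields an explicitly listed $(1-\eta/4)$-WSNE of the overtaking game. By Lemma~\ref{lem:chase} one of the listed vertices is an end, and we try them all. \qed
\end{proof}

\begin{corollary}\label{cor:ppad}
There is an absolute constant $\gamma>0$ such that, for every fixed $a>0$, the following problem is PPAD-complete. Given an $n\times n$ game $G$ and a common level $\lambda\in(0,1-n^{-a}]$, compute an $\varepsilon$-WSNE of $G'$ with
\[
\varepsilon=(1-\lambda)-(1-\lambda)^{1+\gamma}.
\]
The same holds with $\varepsilon=(1-\eta)(1-\lambda)$, for every fixed $\eta\in(0,1)$.
\end{corollary}
\begin{proof}
An exact equilibrium is a solution, so the problem is in PPAD. For hardness, take $k=s$, $\eta=1/s$ and $1-\lambda=s^{-2c}$ in Theorem~\ref{thm:main}. Then $\eta=(1-\lambda)^\gamma$ with $\gamma=1/(2c)$. Duplicate strategies until $n^a\ge s^{2c}$. The last claim follows because $1/s$ is eventually smaller than any fixed $\eta$. \qed
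\end{proof}

Thus, unless PPAD problems can be solved in polynomial time, the leading constant in Proposition~\ref{prop:upper}(i) cannot be lowered. For a level that does not depend on the game, we obtain the following conditional statement.

\begin{corollary}\label{cor:fixed}
Assume that, for some $\alpha>0$, End-of-Line cannot be solved in time $O(2^{\alpha s})$. Then for every $\eta\in(0,\frac12]$ and $b\ge1$ there is $\lambda_0<1$ such that, for every fixed rational common level $\lambda\in[\lambda_0,1)$, no algorithm computes a $(1-\eta)(1-\lambda)$-WSNE of $G'$ in time $O(N^b)$ on inputs of length $N$.
\end{corollary}
\begin{proof}
Let $k$ be a constant and $\lambda_0=1-(\eta/k)^c$. By Theorem~\ref{thm:main}, such an algorithm solves End-of-Line in time $O\big((s2^{s/k})^{c'b}\big)$, where $c'$ is an absolute constant. Choose $k>c'b/\alpha$ with $k\ge3$. \qed
\end{proof}

This assumption is slightly stronger than the Exponential Time Hypothesis for PPAD of~\cite{BPR16}, which allows a polylogarithmic loss in the exponent.

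\section{Pure regret under spite}

The guarantees $1-\lambda$ and $1+\lambda$ look symmetric. The next theorem shows that Corollary~\ref{cor:ppad} nevertheless has no analogue for spite, at any constant fraction of the guarantee, unless PPAD has quasi-polynomial algorithms.

As in the work of Alon et al.~\cite{ALSV13} and Barman~\cite{Bar15}, we guess only the part of the payoffs that is not zero-sum. This gives small expected regret. The usual conversion to a WSNE deletes bad strategies, which could change payoffs by far more than $1+\lambda$. We use instead a penalty in the style of Ekeland's variational principle~\cite{E74}.

\begin{theorem}\label{thm:spite}
Let $G$ be an $n\times n$ game, let $-1<\lambda\le0$, and let $\varepsilon\in(0,1]$. An $\varepsilon(1+\lambda)$-WSNE of $G'$ can be computed in time $n^{O(\varepsilon^{-4}\log n)}$ times a fixed polynomial in the input length.
\end{theorem}
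\begin{proof}
Put $\delta=1+\lambda$, $D=(R'-C')/2$ and $Q=(R'+C')/(2\delta)$. Then $Q$ is a convex combination of $R$ and $C$, so its entries lie in $[0,1]$, and $G'=(D+\delta Q,\,-D+\delta Q)$. Let $\alpha=\varepsilon^2/80$ and $\rho=\varepsilon/4$.

Enumerate all pairs $(a,b)$ in which $a$ is an average of $O(\alpha^{-2}\log n)$ columns of $Q$ and $b$ is an average of as many rows, with repetitions allowed. For each pair define $F(x,y)=x^TDy+\delta(a^Tx-b^Ty)$. Use linear programming to look for a profile $(x^0,y^0)$ with
\begin{gather*}
\|Qy^0-a\|_\infty\le\alpha,\qquad\|Q^Tx^0-b\|_\infty\le\alpha,\\
\max_iF(e_i,y^0)-\min_jF(x^0,e_j)\le4\alpha\delta .
\end{gather*}
Some pair succeeds. Indeed, sample the columns and rows from an exact equilibrium of $G'$, as in~\cite{LMM03}. By Hoeffding's inequality and a union bound, that equilibrium satisfies the first two constraints with positive probability. Each player then has regret at most $2\alpha\delta$ in the zero-sum game $F$, which gives the third constraint.

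For a successful pair, compute a saddle point $(x,y)$ of
\[
F(x,y)-\rho\delta\|x-x^0\|_1+\rho\delta\|y-y^0\|_1,
\]
where Row maximizes and Column minimizes. With auxiliary variables for the absolute values, this is a zero-sum game with a biaffine payoff over two polytopes, so it is again a linear program. The deviations to $x^0$ and to $y^0$ show that
\[
\rho\delta\big(\|x-x^0\|_1+\|y-y^0\|_1\big)\le F(x,y^0)-F(x^0,y)\le4\alpha\delta .
\]
Hence $\|Qy-a\|_\infty\le\alpha+4\alpha/\rho\le\varepsilon/4$.

Let $x_i>0$. Moving the mass $x_i$ to a row $k$ increases Row's penalty by at most $2\rho\delta x_i$, so $F(e_k,y)-F(e_i,y)\le2\rho\delta$. The pure regret of row $i$ in $G'$ is therefore at most $2\rho\delta+2\delta\cdot\varepsilon/4=\varepsilon\delta$. The argument for Column is symmetric. \qed
\end{proof}

\section{Related Work}

The closest work is~\cite{FBAC25}, from which we take the model, the two guarantees, and the substitution in Lemma~\ref{lem:scale}. That paper gives no lower bound for approximate equilibria. Strongly altruistic games are near-potential games in the sense of Candogan, Ozdaglar and Parrilo~\cite{COP13}, and Proposition~\ref{prop:upper}(i) is an instance of the general fact that maximizers of a nearby potential are approximate equilibria.

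For general bimatrix games, Li and Li~\cite{LL26} recently lowered the polynomial-time error for expected regret from about $1/3$ to about $0.3095$, and Deligkas, Fasoulakis and Markakis~\cite{DFM23ws} obtain error arbitrarily close to $1/2$ for WSNE. On the negative side, Chen, Deng and Teng~\cite{CDT09} prove PPAD-hardness for inverse-polynomial error. Rubinstein~\cite{R16} proves a quasi-polynomial lower bound for a small constant error under the Exponential Time Hypothesis for PPAD. Golowich~\cite{G26} determines, conditionally and up to lower-order terms, how the exponent depends on a vanishing error.

These lower bounds can be rescaled into the altruistic model, where they give PPAD-hardness for error $(1-\lambda)/\mathrm{poly}(n)$, and conditional quasi-polynomial hardness for a small constant times $1-\lambda$. However, a game with entries in $[0,1]$, multiplied by $1-\lambda$, is still subject to the algorithms of~\cite{DFM23ws,KS10}. Our instances escape those algorithms because their common payoffs are much larger than the difference between the players' payoffs.

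Tight PPAD thresholds are known for graphical games and for well-supported equilibria of two-action polymatrix games~\cite{DFHM22}, where the number of players is large. Anbalagan et al.~\cite{AHLNVW15} show that $\varepsilon$-WSNE of general bimatrix games need unbounded supports for every $\varepsilon<1$, while logarithmic supports always suffice for constant $\varepsilon$~\cite{KS10}. In Theorem~\ref{thm:support} the whole strategy set is needed.

The idea of letting two players simulate many positions comes from~\cite{CDT09,DGP09}. The deletion of bad strategies in Lemma~\ref{lem:small} follows the conversion to WSNE in~\cite{CDT09}, and trading size against precision by grouping bits is in the spirit of~\cite{BPR16}. For $q=3$ the ladder game is a variant of Shapley's cyclic game~\cite{S64}. The usual reductions from End-of-Line pass through a Brouwer function and a circuit of arithmetic gates. We are not aware of earlier uses of the ladder game for larger $q$, or of the overtaking game.

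\section{Conclusions and future work}

For well-supported equilibria, the error $1-\lambda$ of the social optimum is the computational threshold as $\lambda\to1$, up to lower-order terms and assuming that PPAD is hard. Under spite, every constant fraction of the corresponding guarantee is attainable in quasi-polynomial time.

Our results do not determine the best polynomial-time error at any one fixed level. In particular, we leave open whether, for each $\eta$, some fixed $\lambda<1$ already forces superpolynomial time. It would also be interesting to find the right exponent $\gamma$ in Corollary~\ref{cor:ppad}, and to decide whether a polynomial-time algorithm can improve the well-supported guarantee under spite by a constant factor, uniformly in $\lambda$.

\begin{thebibliography}{99}

\bibitem{ALSV13} Alon, N., Lee, T., Shraibman, A., Vempala, S.: The approximate rank of a matrix and its algorithmic applications. In: STOC (2013)

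\bibitem{AHLNVW15} Anbalagan, Y., Huang, H., Lovett, S., Norin, S., Vetta, A., Wu, H.: Large supports are required for well-supported Nash equilibria. In: APPROX/RANDOM (2015)

\bibitem{BPR16} Babichenko, Y., Papadimitriou, C., Rubinstein, A.: Can almost everybody be almost happy? In: ITCS (2016)

\bibitem{Bar15} Barman, S.: Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carath\'eodory's theorem. In: STOC (2015)

\bibitem{B73} Bennett, C.H.: Logical reversibility of computation. IBM J. Res. Dev. 17(6) (1973)

\bibitem{COP13} Candogan, O., Ozdaglar, A., Parrilo, P.A.: Near-potential games: geometry and dynamics. ACM Trans. Econ. Comput. 1(2) (2013)

\bibitem{CDT09} Chen, X., Deng, X., Teng, S.H.: Settling the complexity of computing two-player Nash equilibria. J. ACM 56(3) (2009)

\bibitem{DGP09} Daskalakis, C., Goldberg, P.W., Papadimitriou, C.H.: The complexity of computing a Nash equilibrium. SIAM J. Comput. 39(1) (2009)

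\bibitem{DMP09} Daskalakis, C., Mehta, A., Papadimitriou, C.: A note on approximate Nash equilibria. Theor. Comput. Sci. 410(17) (2009)

\bibitem{DFM23ws} Deligkas, A., Fasoulakis, M., Markakis, E.: A polynomial-time algorithm for 1/2-well-supported Nash equilibria in bimatrix games. In: SODA (2023)

\bibitem{DFHM22} Deligkas, A., Fearnley, J., Hollender, A., Melissourgos, T.: Pure-Circuit: tight inapproximability for PPAD. J. ACM 71(5) (2024)

\bibitem{E74} Ekeland, I.: On the variational principle. J. Math. Anal. Appl. 47(2) (1974)

\bibitem{FBAC25} Fasoulakis, M., Bakopoulos, L., Akasiadis, C., Chalkiadakis, G.: On altruism and spite in bimatrix games. arXiv:2511.19307 (2025)

\bibitem{G26} Golowich, N.: The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136 (2026)

\bibitem{KS10} Kontogiannis, S.C., Spirakis, P.G.: Well supported approximate equilibria in bimatrix games. Algorithmica 57(4) (2010)

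\bibitem{LL26} Li, D., Li, H.: A simple algorithm breaking the 1/3 barrier for approximate Nash equilibria in bimatrix games. arXiv:2610.05317 (2026)

\bibitem{LMM03} Lipton, R.J., Markakis, E., Mehta, A.: Playing large games using simple strategies. In: EC (2003)

\bibitem{P94} Papadimitriou, C.H.: On the complexity of the parity argument and other inefficient proofs of existence. J. Comput. Syst. Sci. 48(3) (1994)

\bibitem{R16} Rubinstein, A.: Settling the complexity of computing approximate two-player Nash equilibria. In: FOCS (2016)

\bibitem{S64} Shapley, L.S.: Some topics in two-person games. In: Advances in Game Theory. Princeton University Press (1964)

\end{thebibliography}
\end{document}
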